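\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{sectsty}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\sectionfont{\bfseries\large\sffamily}
\subsectionfont{\bfseries\sffamily\normalsize}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\con}{\mathscr{C}}
\newcommand{\hcon}{\widehat{\mathscr{C}}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\obs}{\textnormal{\texttt{obs}}}
\newcommand{\opt}{\textnormal{\texttt{opt}}}
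\newcommand{\prox}{\textnormal{\texttt{approx}}}
\newcommand{\gen}{\textnormal{\texttt{gen}}}
\newcommand{\vc}{\textnormal{\texttt{vc}}}
\newcommand{\pib}{\pi^{\textnormal{b}}}
\DeclareMathOperator{\sgn}{sgn}

\title{\sffamily\bfseries A Short Proof of the Performance Guarantee for
IV-Optimal and IV-Improved Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textsf{{\bf Abstract}:
When treatments are confounded, a time-varying instrumental variable (IV)
generally identifies the value of a dynamic treatment regime (DTR) only
partially. Chen and Zhang proposed two estimands for this situation, the
IV-optimal and the IV-improved DTR, and their main theorem bounds the regret of
cross-fitted estimators of both. We give a short proof of the whole theorem,
with an explicit constant. One recursion handles both estimands, and one
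deviation inequality handles both cross-fitting and policy search. To obtain the
logarithm-free rate in the VC dimension, we reveal random coordinates of a
maximizing policy and compute the entropy of the revealed signs in two ways.
This replaces Dudley's integral and the covering-number theorem for VC classes.
Beyond elementary properties of Shannon entropy, we quote only Sauer's lemma and
McDiarmid's inequality.}

\vspace{0.3cm}
\noindent
\textsf{{\bf Keywords}: Dynamic treatment regime, Entropy, Instrumental
variable, Partial identification, VC dimension}

\section{Introduction}

Learning a sequence of treatment rules from observational data is complicated by
unmeasured confounding. An instrumental variable helps by confining the law of
each potential outcome to a set determined by the data. \citet{CZ} build two
sequential criteria from these sets. One mixes the worst and the best case at
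every stage, and is maximized by an \emph{IV-optimal} DTR. The other accumulates
worst-case gains over a baseline, and is maximized by an \emph{IV-improved} DTR.
They estimate both regimes by $Q$-learning followed by weighted classification.
Their main guarantee, Theorem~6.1, bounds the regret of either estimator by the
sum of an optimization error, an approximation error and a generalization error.
(All numbering refers to their April 2021 arXiv version.)

Their proof, the only one we know, has eight lemmas and a proposition. Its
length has three sources. First, the two criteria are analyzed separately, each
through a telescoping sum of hybrid regimes and nested suprema. Second, the
classification error is split into five terms, and the use of estimated labels
is justified by a sign analysis with its own concentration argument. Third, the
rate $\sqrt{d/n}$ for a policy class of VC dimension $d$ is derived from
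Dudley's entropy integral and the covering-number theorem for VC classes. This
last step follows the standard route \citep{Dudley,Talagrand,Haussler}; see
\citet{AHMW} for a recent account. Related guarantees for backward induction,
such as that of \citet{Sakaguchi}, assume sequential ignorability and do not
cover these two criteria.

We shorten the first two steps with familiar ideas. Both Bellman operators obey
the same comparison inequality, of the kind used in generalized and robust
dynamic programming \citep{LS,Iyengar}, so a single recursion gives a
performance-difference bound in the style of \citet{KL} and \citet{Murphy}.
The weighted classification loss is affine in the decision \citep{Zhang,AW}, so
the estimated labels drop out. After conditioning on the other batches, the
estimated contrast is just a fixed weight.

Our main contribution concerns the third step. Take the policy that correlates
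best with a vector of random signs, and look at $t$ of its coordinates, chosen
at random. By Sauer's lemma, what we see has entropy at most $d\log(et/d)$. It
therefore says little about the signs. It also predicts the other coordinates of
the policy well, since otherwise every look would have added substantial
entropy. Cauchy--Schwarz and a geometric series turn these two facts into the
rate $\sqrt{d/n}$. No metric, net or covering number is needed.

The first fact is the entropic proof of Chang's inequality due to \citet{IMR}.
The second is the device of conditioning on random coordinates
\citep{Montanari,RT}; \citet{Haussler} used such conditional variances to prove
his packing bound. Bounding information by Sauer's lemma appears in \citet{SZ}.
The geometric series is a form of chaining, and the closest earlier arguments
are the information-theoretic chaining bounds of \citet{AAV} and \citet{ZTL}.
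The latter also recover the VC rate, using approximations of the class at
prescribed metric scales. We have not seen the present combination, which goes
directly from Sauer's lemma to the rate.

Section~\ref{sec:setup} sets up the two problems in a common notation,
Section~\ref{sec:theory} states the theorem, and Section~\ref{sec:discussion}
gives closing remarks. Complete proofs are in Appendices~\ref{app:estimands}
and~\ref{app:estimators}.

\section{Estimating and Improving Regimes in a Common Framework}
\label{sec:setup}

\subsection{IV-Optimal and IV-Improved DTRs}

There are $K$ stages, and we write $[K]=\{1,\dots,K\}$. The history at stage $1$
is the vector of baseline covariates. If action $a\in\{\pm1\}$ is taken at a
stage-$k$ history $h$, then a reward $R$ and new covariates $X$ appear, and the
history becomes $h^+=(h,a,R,X)$. The IV restricts the law of $(R,X)$ to a
nonempty set $\cP_{h,a}$. Rewards are uniformly bounded under all these laws.
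A DTR is a sequence $\pi=(\pi_1,\dots,\pi_K)$ of maps from histories to actions.

\begin{definition}[Bellman operators]
\label{def:bellman}
Let $v$ be a bounded function of the stage-$(k+1)$ history. In the policy
estimation problem, weights $\lambda=\lambda_k(h,a)\in[0,1]$ are given, and
\[
 (T_kv)(h,a)=\lambda\inf_{p\in\cP_{h,a}}\E_p[R+v(h^+)]
 +(1-\lambda)\sup_{p\in\cP_{h,a}}\E_p[R+v(h^+)].
\]
In the policy improvement problem, a baseline DTR $\pib$ is given, and
\[
 (T_kv)(h,a)=
 \begin{cases}
 \displaystyle\inf_{p\in\cP_{h,a}}\E_p[v(h^+)], & a=\pib_k(h),\\[2ex]
 \displaystyle\inf_{p\in\cP_{h,a}}\E_p[R+v(h^+)]
   -\sup_{p\in\cP_{h,-a}}\E_p[R], & a=-\pib_k(h).
 \end{cases}
\]
In both problems, the $Q$- and value functions of a DTR $\pi$ are
\[
 V^\pi_{K+1}=0,\qquad Q^\pi_k=T_kV^\pi_{k+1},\qquad
 V^\pi_k(h)=Q^\pi_k(h,\pi_k(h)).
\]
\end{definition}

These are the weighted and the relative $Q$-functions of \citet{CZ}, the latter
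in the form given in their Appendix~C.2. Working backward from stage $K$, let
$\pi^\star_k(h)$ maximize $Q^{\pi^\star}_k(h,\cdot)$. Then $\pi^\star$ is their
IV-optimal DTR in the first problem, and their IV-improved DTR $\pi^\uparrow$ in
the second. We write $Q^\star_k,V^\star_k$ for $Q^{\pi^\star}_k,V^{\pi^\star}_k$.

Let $H^\obs_k$ be the observed stage-$k$ history and $q^\obs_k$ its law. The
\emph{contrast} and the \emph{risk} at stage $k$ are
\[
 \con_k(h)=Q^\star_k(h,+1)-Q^\star_k(h,-1),\qquad
 \cR_k(\pi_k)=\E\,L\big(\con_k(H^\obs_k),\pi_k(H^\obs_k)\big),
\]
where $L$ is the weighted classification loss
\begin{equation}
\label{eq:loss}
 L(c,a)=|c|\cdot\mathbf{1}\{\sgn(c)\ne a\}=\tfrac12(|c|-ca).
\end{equation}
Since choosing the worse of the two actions costs $|\con_k(h)|$, we have
\begin{equation}
\label{eq:gap}
 L(\con_k(h),a)=V^\star_k(h)-Q^\star_k(h,a).
\end{equation}

\subsection{Estimation by Cross-Fitted Weighted Classification}
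\label{subsec:estimator}

Fix a policy class $\Pi=\Pi_1\times\dots\times\Pi_K$. The data are $n$ i.i.d.\
trajectories, with stage-$k$ histories $H_{k,1},\dots,H_{k,n}$, divided into
$m\ge2$ batches $B_1,\dots,B_m$ of equal size. Let $\hcon_{k,j}$ be an estimate
of $\con_k$ computed from the data outside $B_j$. The estimator $\widehat\pi_k$
is any member of $\Pi_k$ that minimizes
\[
 \widehat\cR_k(\pi_k)=\frac1n\sum_{j=1}^m\sum_{i\in B_j}
 L\big(\hcon_{k,j}(H_{k,i}),\pi_k(H_{k,i})\big)
\]
over $\Pi_k$ to within $\varepsilon^\opt_k$. We write $\widetilde\pi_k$ for a
minimizer of $\cR_k$ over $\Pi_k$.

In the improvement problem, \citet{CZ} work with the contrast $\pib_k\con_k$ and
multiply its sign by $\pib_k$ to form the label. Multiplying their contrast and
its estimate by $\pib_k\in\{\pm1\}$ gives our notation. The weights, the labels
and the absolute estimation errors are unchanged.

\section{Theoretical Properties}
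\label{sec:theory}

We use the two assumptions of \citet{CZ}.

\begin{assumption}[Bounded concentration coefficients]
\label{as:conc}
There are constants $\mathsf c_1,\dots,\mathsf c_K$ with the following property.
Start from the law $q^\obs_1$, follow any $\pi\in\Pi$, and draw the transitions
from any kernels $p_k(\cdot\mid h,a)\in\cP_{h,a}$. Then the law $q_k$ of the
stage-$k$ history satisfies $dq_k/dq^\obs_k\le\mathsf c_k$ for all $k\in[K]$.
\end{assumption}

\begin{assumption}[Contrast estimation oracle]
\label{as:oracle}
There are exponents $\alpha_k\ge0$ and constants $\mathsf C_{k,\eta}$ such that,
for all $k\in[K]$ and $\eta>0$, the estimate $\hcon_k$ computed from $N$
trajectories satisfies
\[
 \Prob\Big(\int|\hcon_k-\con_k|\,dq^\obs_k\ge\mathsf C_{k,\eta}N^{-\alpha_k}\Big)
 \le\eta .
\]
\end{assumption}

Their proof also relies on three conventions, which we adopt and make explicit.
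First, the estimated contrasts are bounded: for some constant $b$,
\begin{equation}
\label{eq:bounded}
 |\hcon_k|\le b\,(K-k+1).
\end{equation}
They use this in the proof of their Lemma~B.5, and Appendix~\ref{app:bounded}
shows that the theorem is false without it. Second, the bound $b$, the number of
batches $m$ and the exponents $\alpha_k$ are regarded as fixed, so an
``absolute'' constant may depend on them. Third, measurability is taken for
granted: the functions and suprema that occur are measurable, and a supremum
over $\cP_{h,a}$ can be approached to any accuracy by a kernel measurable in
$(h,a)$. They need such kernels at the end of the proof of their Lemma~B.1.

\begin{theorem}[Performance of both estimated DTRs; {\citealp[Theorem~6.1]{CZ}}]
\label{thm:main}
Consider either problem under Assumptions~\ref{as:conc} and~\ref{as:oracle}.
For $\delta\in(0,1)$, put
\begin{align*}
 \cE_\opt&=\sum_{k=1}^K\mathsf c_k\,\varepsilon^\opt_k,\qquad
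 \cE_\prox=\sum_{k=1}^K\mathsf c_k\,
 \E\big[V^\star_k(H^\obs_k)-Q^\star_k(H^\obs_k,\widetilde\pi_k(H^\obs_k))\big],\\
 \cE_\gen&=\sum_{k=1}^K\mathsf c_k\bigg(\mathsf C_{k,\frac{\delta}{4mK}}\,
 n^{-\alpha_k}+(K-k+1)\sqrt{\frac{\vc(\Pi_k)+\log(K/\delta)}{n}}\bigg),
\end{align*}
where $\vc$ denotes VC dimension. With probability at least $1-\delta$ over the
data,
\[
 \E\big[V^\star_1(H^\obs_1)-V^{\widehat\pi}_1(H^\obs_1)\big]
 \le\cE_\opt+\cE_\prox+C\,\cE_\gen ,
\]
where the expectation is over an independent $H^\obs_1$. One may take
\[
 C=\max\Big\{2^{\max_k\alpha_k},\;
 b\sqrt m\,\big(34+\sqrt{2\log(4m)}\,\big)\Big\}.
\]
\end{theorem}

The two operators in Definition~\ref{def:bellman} give the two parts of their
theorem. Indeed, $Q^\star_k(h,\widetilde\pi_k(h))$ is the value of using
$\widetilde\pi_k$ at stage $k$ and $\pi^\star$ afterward, so our $\cE_\prox$ is
their $\cE_\prox$ in the first problem and their $\cE'_\prox$ in the second.

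The proof rests on two propositions. The first is deterministic, and contains
all that we need about the sequential structure.

\begin{proposition}[Stagewise risks control the regret]
\label{prop:regret}
In either problem, $V^\pi_k\le V^\star_k$ for every DTR $\pi$ and every $k$.
Under Assumption~\ref{as:conc}, every $\pi\in\Pi$ satisfies
\[
 \E\big[V^\star_1(H^\obs_1)-V^\pi_1(H^\obs_1)\big]
 \le\sum_{k=1}^K\mathsf c_k\,\cR_k(\pi_k).
\]
\end{proposition}

By the first assertion, the left-hand side in Theorem~\ref{thm:main} can only
decrease if $\pi^\star$ is replaced there by another comparator. (Part~2 of the
original statement prints the IV-optimal DTR as the comparator, whereas its
proof uses $\pi^\uparrow$. Both readings are thus covered.)

The second proposition is the classical Rademacher bound for VC classes. We
prove it from scratch by the entropy argument described in the introduction,
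which accommodates weights at no extra cost.

\begin{proposition}[Weighted Rademacher averages]
\label{prop:rad}
Let $F\subseteq\{\pm1\}^N$ be nonempty, with VC dimension at most an integer
$d\ge1$. Let $w\in[-1,1]^N$, and let $\xi$ be uniform on $\{\pm1\}^N$. Then
\[
 \E\max_{f\in F}\sum_{i=1}^Nw_i\xi_if_i\le17\sqrt{Nd}.
\]
\end{proposition}

\section{Discussion}
\label{sec:discussion}

The two criteria enter the proof only through the comparison
inequality~\eqref{eq:compare}. The theorem therefore holds for any other
operators that preserve boundedness and satisfy this inequality, for example a
policy improvement criterion that mixes the worst and the best case. The policy
classes enter only through the number of sign patterns they produce on $t$
points. As in \citet{CZ}, the accuracy of the contrast estimates is an
assumption, and we do not analyze any particular $Q$-learning procedure. We have
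not tried to optimize the constants.

{\small
\setlength{\bibsep}{1pt}
\begin{thebibliography}{99}

\bibitem[Alon et~al.(2026)]{AHMW}
Alon, N., Hanneke, S., Moran, S., and Waknine, T. (2026).
Uniform convergence at optimal rate and scale. arXiv:2610.24336.

\bibitem[Asadi et~al.(2018)]{AAV}
Asadi, A.~R., Abbe, E., and Verd\'u, S. (2018).
Chaining mutual information and tightening generalization bounds.
arXiv:1806.03803.

\bibitem[Athey and Wager(2021)]{AW}
Athey, S. and Wager, S. (2021).
Policy learning with observational data. \emph{Econometrica}, 89:133--161.

\bibitem[Chen and Zhang(2021)]{CZ}
Chen, S. and Zhang, B. (2021).
Estimating and improving dynamic treatment regimes with a time-varying
instrumental variable. arXiv:2104.07822.

\bibitem[Dudley(1978)]{Dudley}
Dudley, R.~M. (1978).
Central limit theorems for empirical measures.
\emph{Annals of Probability}, 6:899--929.

\bibitem[Haussler(1995)]{Haussler}
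Haussler, D. (1995).
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69:217--232.

\bibitem[Impagliazzo et~al.(2014)]{IMR}
Impagliazzo, R., Moore, C., and Russell, A. (2014).
An entropic proof of Chang's inequality.
\emph{SIAM Journal on Discrete Mathematics}, 28:173--176.

\bibitem[Iyengar(2005)]{Iyengar}
Iyengar, G.~N. (2005).
Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30:257--280.

\bibitem[Kakade and Langford(2002)]{KL}
Kakade, S. and Langford, J. (2002).
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}.

\bibitem[Littman and Szepesv\'ari(1996)]{LS}
Littman, M.~L. and Szepesv\'ari, C. (1996).
A generalized reinforcement-learning model: Convergence and applications.
In \emph{International Conference on Machine Learning}.

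\bibitem[McDiarmid(1989)]{McDiarmid}
McDiarmid, C. (1989).
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Montanari(2008)]{Montanari}
Montanari, A. (2008).
Estimating random variables from random sparse observations.
\emph{European Transactions on Telecommunications}, 19:385--403.

\bibitem[Murphy(2005)]{Murphy}
Murphy, S.~A. (2005).
A generalization error for Q-learning.
\emph{Journal of Machine Learning Research}, 6:1073--1097.

\bibitem[Raghavendra and Tan(2012)]{RT}
Raghavendra, P. and Tan, N. (2012).
Approximating CSPs with global cardinality constraints using SDP hierarchies.
In \emph{ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Sakaguchi(2024)]{Sakaguchi}
Sakaguchi, S. (2024).
Policy learning for optimal dynamic treatment regimes with observational data.
arXiv:2404.00221.

\bibitem[Sauer(1972)]{Sauer}
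Sauer, N. (1972).
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147.

\bibitem[Steinke and Zakynthinou(2020)]{SZ}
Steinke, T. and Zakynthinou, L. (2020).
Reasoning about generalization via conditional mutual information.
arXiv:2001.09122.

\bibitem[Talagrand(1994)]{Talagrand}
Talagrand, M. (1994).
Sharper bounds for Gaussian and empirical processes.
\emph{Annals of Probability}, 22:28--76.

\bibitem[Zhang et~al.(2012)]{Zhang}
Zhang, B., Tsiatis, A.~A., Davidian, M., Zhang, M., and Laber, E. (2012).
Estimating optimal treatment regimes from a classification perspective.
\emph{Stat}, 1:103--114.

\bibitem[Zhou et~al.(2022)]{ZTL}
Zhou, R., Tian, C., and Liu, T. (2022).
Stochastic chaining and strengthened information-theoretic generalization
bounds. arXiv:2201.12192.

\end{thebibliography}}

\appendix

\section{Proofs for the Estimands}
\label{app:estimands}

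Throughout the appendices, $q(g)$ denotes $\int g\,dq$.

\subsection{Proof of Proposition~\ref{prop:regret}}

For bounded functions $\phi,\psi$ on a nonempty set, both $\inf\phi-\inf\psi$
and $\sup\phi-\sup\psi$ are at most $\sup(\phi-\psi)$. Hence, in every case of
Definition~\ref{def:bellman},
\begin{equation}
\label{eq:compare}
 (T_ku-T_kv)(h,a)\le\sup_{p\in\cP_{h,a}}\E_p[(u-v)(h^+)].
\end{equation}
In particular $u\le v$ implies $T_ku\le T_kv$, so $V^\pi_k\le V^\star_k$ by
backward induction.

Now fix $\pi\in\Pi$, and put $D_k=V^\star_k-V^\pi_k$ and
$g_k(h)=L(\con_k(h),\pi_k(h))\ge0$. By \eqref{eq:gap} and \eqref{eq:compare},
with $a=\pi_k(h)$,
\[
 D_k(h)=g_k(h)+(T_kV^\star_{k+1}-T_kV^\pi_{k+1})(h,a)
 \le g_k(h)+\sup_{p\in\cP_{h,a}}\E_p[D_{k+1}(h^+)].
\]
Given $\gamma>0$, choose kernels that attain these suprema to within $\gamma$.
Let $q_k$ be the law of the stage-$k$ history when $\pi$ is run from $q^\obs_1$
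with these kernels. Integrating, and using $g_k\ge0$ with
Assumption~\ref{as:conc}, we get
\[
 q_k(D_k)-q_{k+1}(D_{k+1})\le q_k(g_k)+\gamma
 \le\mathsf c_k\,\cR_k(\pi_k)+\gamma .
\]
Sum over $k\in[K]$, use $D_{K+1}=0$, and let $\gamma\to0$. \qed

\section{Proofs for the Estimators}
\label{app:estimators}

\subsection{Proof of Theorem~\ref{thm:main}}

We need Proposition~\ref{prop:rad} in the following form, which is derived in
Appendix~\ref{app:uniform}.

\begin{lemma}[Uniform deviations with a fixed weight]
\label{lem:uniform}
Let $P_N$ be the empirical measure of $N$ independent draws from $P$. Let
$\mathcal F$ be a class of $\{\pm1\}$-valued functions of VC dimension at most
an integer $d\ge1$, and let $w$ be a fixed function with $|w|\le M$. For
$\eta\in(0,1)$, with probability at least $1-2\eta$,
\[
 \sup_{f\in\mathcal F}|(P_N-P)(wf)|
 \le\frac{M}{\sqrt N}\Big(34\sqrt d+\sqrt{2\log(1/\eta)}\Big).
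\]
\end{lemma}

Put $\eta=\delta/(4mK)$, $d_k=\vc(\Pi_k)$ and
\[
 \Delta_k=\mathsf C_{k,\eta}\,(n/2)^{-\alpha_k}
 +b\,(K-k+1)\sqrt{\frac mn}\Big(34\sqrt{d_k}+\sqrt{2\log(1/\eta)}\Big).
\]
We may assume $1\le d_k<\infty$. If $d_k=\infty$ there is nothing to prove. If
$d_k=0$, then $\Pi_k$ is a single rule and \eqref{eq:excess} below holds with
$\Delta_k$ replaced by $0$.

Fix $k$ and $j$, and let $P_{k,j}$ be the empirical measure of the stage-$k$
histories in $B_j$. The estimate $\hcon_{k,j}$ is independent of this batch, so
Lemma~\ref{lem:uniform} applies conditionally on it, with $w=\hcon_{k,j}$ and
$N=n/m$. It is computed from at least $n/2$ trajectories, so
Assumption~\ref{as:oracle} bounds its error. Together they show that, with
probability at least $1-3\eta$, all $\pi_k\in\Pi_k$ satisfy
\begin{equation}
\label{eq:batch}
 \big|P_{k,j}(\hcon_{k,j}\pi_k)-q^\obs_k(\con_k\pi_k)\big|
 \le\big|(P_{k,j}-q^\obs_k)(\hcon_{k,j}\pi_k)\big|
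   +q^\obs_k\big(|\hcon_{k,j}-\con_k|\big)
 \le\Delta_k .
\end{equation}
Since $3mK\eta\le\delta$, this holds for all $k$ and $j$ with probability at
least $1-\delta$. On that event, the affine form \eqref{eq:loss} of the loss
gives
\begin{align}
 \cR_k(\widehat\pi_k)-\cR_k(\widetilde\pi_k)
 &=\tfrac12\,q^\obs_k\big(\con_k\cdot(\widetilde\pi_k-\widehat\pi_k)\big)
 \le\frac1{2m}\sum_{j=1}^m
   P_{k,j}\big(\hcon_{k,j}\cdot(\widetilde\pi_k-\widehat\pi_k)\big)+\Delta_k
 \notag\\
 &=\widehat\cR_k(\widehat\pi_k)-\widehat\cR_k(\widetilde\pi_k)+\Delta_k
 \le\varepsilon^\opt_k+\Delta_k .
 \label{eq:excess}
\end{align}
By \eqref{eq:gap}, $\cE_\prox=\sum_k\mathsf c_k\cR_k(\widetilde\pi_k)$.
Proposition~\ref{prop:regret} therefore bounds the regret of $\widehat\pi$ by
$\cE_\opt+\cE_\prox+\sum_k\mathsf c_k\Delta_k$. Finally,
\[
 \log(1/\eta)=\log(4m)+\log(K/\delta)\le\log(4m)\big(d_k+\log(K/\delta)\big),
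\]
so $\sum_k\mathsf c_k\Delta_k\le C\,\cE_\gen$ with the stated $C$. \qed

\subsubsection{Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

By scaling, take $M=1$. Let $Z=\sup_f(P_N-P)(wf)$. Denote the sample by $(X_i)$,
and let $(X_i')$ be an independent copy. Apply Jensen's inequality, and then swap
$X_i$ with $X'_i$ according to independent uniform signs $\xi_i$:
\[
 \E Z\le\E\sup_f\frac1N\sum_i\xi_i\big[(wf)(X_i)-(wf)(X'_i)\big]
 \le\frac2N\,\E\sup_f\sum_i\xi_i\,w(X_i)f(X_i)\le34\sqrt{\frac dN}.
\]
The last step is Proposition~\ref{prop:rad}, conditionally on the sample. The
inequality of \citet{McDiarmid} says that if changing any one of $N$ independent
arguments changes $Z$ by at most $c$, then
$\Prob(Z\ge\E Z+s)\le\exp(-2s^2/(Nc^2))$ for $s>0$. Here $c=2/N$, and the choice
$s=\sqrt{2\log(1/\eta)/N}$ makes this bound equal to $\eta$. Apply the same
argument to $-w$ and take a union bound. \qed

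\subsection{Proof of Proposition~\ref{prop:rad}}

Write $\ent$ for Shannon entropy, with natural logarithms. A random sign $\sigma$
with mean $\mu$ satisfies
\begin{equation}
\label{eq:binary}
 \tfrac12(1-\mu^2)\le\ent(\sigma)\le\log2-\tfrac12\mu^2 .
\end{equation}
The lower bound follows from $-\log x\ge1-x$. For the upper bound, the entropy is
an even function of $\mu$ with value $\log2$ at $0$ and second derivative
$-1/(1-\mu^2)\le-1$.

For random vectors $u,v$ in $\mathbb R^N$, put
$\langle u,v\rangle=\E\sum_iw_iu_iv_i$ and $\|u\|^2=\E\sum_iu_i^2$. Since
$|w_i|\le1$, Cauchy--Schwarz gives $|\langle u,v\rangle|\le\|u\|\,\|v\|$. Let
$f=f(\xi)\in F$ attain the maximum in the proposition. We must bound
$\langle\xi,f\rangle$.

\paragraph{Revealing random coordinates.}
Let $J_1,J_2,\dots$ be i.i.d.\ uniform on $[N]$ and independent of $\xi$. Put
\[
 Y_s=f_{J_s},\qquad G_t=(J_{1:t},Y_{1:t}),\qquad
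 \xi^{(t)}=\E[\xi\mid G_t],\qquad f^{(t)}=\E[f\mid G_t],
\]
with $G_0$ trivial. By the lemma of \citet{Sauer}, $F$ produces at most
$\sum_{r\le d}\binom tr\le(et/d)^d$ sign patterns on any list of $t\ge d$
coordinates. Thus
\[
 S_t:=\ent(Y_{1:t}\mid J_{1:t})\le\ell_t:=d\log(et/d)\qquad(t\ge d).
\]

\paragraph{Computing the entropy in two ways.}
Since $Y_{1:t}$ is a function of $(\xi,J_{1:t})$, the chain rule gives
$N\log2=\ent(\xi\mid J_{1:t})=S_t+\ent(\xi\mid G_t)$. By subadditivity and the
upper bound in \eqref{eq:binary},
\[
 S_t\ge\sum_{i=1}^N\big(\log2-\ent(\xi_i\mid G_t)\big)\ge\tfrac12\|\xi^{(t)}\|^2 .
\]
Next, expand $S_t$ one sign at a time. The indices $J_{s:t}$ are independent of
$(f,G_{s-1})$, and $J_s$ is uniform, so
\begin{align*}
 S_t=\sum_{s=1}^t\ent(Y_s\mid Y_{1:s-1},J_{1:t})
 &=\sum_{s=1}^t\frac1N\sum_{i=1}^N\ent(f_i\mid G_{s-1})\\
 &\ge\frac tN\sum_{i=1}^N\ent(f_i\mid G_t)\ge\frac t{2N}\|f-f^{(t)}\|^2 .
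\end{align*}
The first inequality holds because conditioning reduces entropy. The second is
the lower bound in \eqref{eq:binary}, as $1-\mu^2$ is the variance of a sign with
mean $\mu$. We have shown that, for $t\ge d$,
\begin{equation}
\label{eq:two}
 \|\xi^{(t)}\|^2\le2\ell_t
 \qquad\text{and}\qquad
 \|f-f^{(t)}\|^2\le\frac{2N\ell_t}{t}.
\end{equation}

\paragraph{Summing the increments.}
The vector $f^{(4t)}-f^{(t)}$ is the conditional expectation of $f-f^{(t)}$ given
$G_{4t}$. Moving this conditional expectation onto $\xi$ and using
\eqref{eq:two}, we obtain
\[
 \langle\xi,f^{(4t)}-f^{(t)}\rangle=\langle\xi^{(4t)},f-f^{(t)}\rangle
 \le2\ell_{4t}\sqrt{N/t}\qquad(t\ge d).
\]
Similarly, $\langle\xi,f^{(d)}\rangle=\langle\xi^{(d)},f\rangle\le\sqrt{2Nd}$.
By \eqref{eq:two}, $\|f-f^{(t)}\|\to0$ as $t\to\infty$. We may therefore
telescope along $t=4^jd$, which yields
\[
 \langle\xi,f\rangle
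 \le\sqrt{Nd}\,\bigg(\sqrt2+2\sum_{j\ge0}\frac{1+(j+1)\log4}{2^j}\bigg)
 =\big(\sqrt2+4+8\log4\big)\sqrt{Nd}.
\]
The constant is less than $17$. \qed

\section{Additional Details on the Boundedness Convention}
\label{app:bounded}

The following example is not used in the proof. It shows that
Assumptions~\ref{as:conc} and~\ref{as:oracle} do not suffice without a condition
such as \eqref{eq:bounded}.

Consider the estimation problem with $K=1$, $m=2$ and $n=2N$. Let the covariate
$x$ be uniform on $[0,1]$, and let $\Pi_1$ consist of the two constant rules.
Let each $\cP_{x,a}$ be a single point mass, with reward $1$ for $a=+1$ and $0$
for $a=-1$. Then $\con_1\equiv1$, $\mathsf c_1=1$ and $\cE_\prox=0$. Suppose
that, given $N$ trajectories, the oracle returns
$\hcon_1(x)=1-3N\cdot\mathbf 1\{x\le N^{-3/2}\}$. Its mean absolute error is
$3N^{-1/2}$, so Assumption~\ref{as:oracle} holds with $\alpha_1=1/2$ and
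$\mathsf C_{1,\eta}=4$.

With probability $N^{-3/2}$, the first observation lies in $[0,N^{-3/2}]$. The
estimated contrasts then sum to at most $2N-3N<0$, so the exact minimizer of
$\widehat\cR_1$ is the constant rule $-1$, whose regret is $1$. For $N\ge2$ and
$\delta=N^{-2}$, this event has probability greater than $\delta$, whereas
$\cE_\opt=\cE_\prox=0$ and $\cE_\gen\to0$ as $N\to\infty$.

\end{document}
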